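# Thin elastic plates in bending: the first-order correction to the optimal compliance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouchitté, Fragalà and Seppecher identified the limit of the three-dimensional minimal compliance problem in a cylinder whose thickness $\delta$ tends to zero. The limit design consists of two unconnected layers, and they asked for the higher-order problem governing the structure which joins them. We solve this problem for a linearly elastic, possibly anisotropic material, a smooth cross-section, and a transverse load whose thickness average is $L^2$ in the interior and $H^{1/2}$ on the edge. Designs are arbitrary measurable sets. We expand the optimal value up to $o(\delta)$, when the volume is penalized by a positive multiplier and when the corresponding volume is prescribed. The coefficient of $\delta$ is the sum of an explicit cost of shear in the core and an edge energy given by a cell problem. We also determine the limit density of the material placed in the core by $o(\delta)$-optimal designs.

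## 1 Introduction

A sandwich plate resists bending through its two faces, provided that some structure between them transmits shear. This structure is invisible in the leading-order theory of optimal thin plates. Our purpose is to compute its cost and its distribution, starting from three-dimensional elasticity and imposing no topological constraint.

*Setting of the problem.* Let $D\subset\mathbb R^2$, $I=(-\frac12,\frac12)$ and $Q=D\times I$, with points $x=(x',t)$. After the rescaling of [10, Lemma 2.1], the compliance of a design $\omega\subset Q$ in a plate of thickness $\delta$ is
$$\mathcal C^\delta(\omega)=\sup_{u\in C^\infty(\overline Q;\mathbb R^3)}\Big\{\langle F,u\rangle-\int_\omega j(e^\delta(u))\Big\},\qquad e^\delta(u)=\begin{pmatrix}e_{\alpha\beta}(u)&\delta^{-1}e_{\alpha3}(u)\\ \delta^{-1}e_{\alpha3}(u)&\delta^{-2}e_{33}(u)\end{pmatrix}.$$
We study
$$\phi^\delta(k)=\inf_\omega\{\mathcal C^\delta(\omega)+k|\omega|\},\qquad \mathcal I^\delta(\tau)=\inf_{|\omega|=\tau}\mathcal C^\delta(\omega).$$
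The competitors are measurable sets. By outer regularity, open sets give the same value $\phi^\delta(k)$.

*Background on light structures.* When the amount of material tends to zero, $j$ has to be replaced by a potential $j_0$ built from singular stresses, as predicted in [3, 9]. Rigorous derivations are due to Olbermann [15], Babadjian, Iurlano and Rindler [7], and Andreakis, Iurlano and Rindler [4]. Arroyo-Rabasa [6], using [12], recently obtained the full $\Gamma$-limit for general convex costs. These works treat a fixed design region in which the whole structure is light.

*Previous contributions on the problem.* The main result of [10] (Theorem 2.9 and Corollary 2.10) is that $\phi^\delta(k)$ and $\mathcal I^\delta(\tau)$ converge to the values of convex problems. No rate is given. The limit design is made of two layers, and the optimization of their connection is left open in [10, Section 7] as a second-order $\Gamma$-limit, in the sense of [5]. We know of no later solution. Cores of prescribed geometry are optimized in the engineering literature, for instance in [16].

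*Synopsis of the results and comments.* Suppose that $j$ is quadratic, $D$ is smooth, and the load is transverse with a regular average, as specified in (H1)–(H3) below. For $k>0$ we prove that
$$\phi^\delta(k)=\phi(k)+\delta\Big(\int_{Q_c}\gamma_k(t\kappa,q)\,dx+\int_{\partial D}\beta(M,\nu)\,d\mathcal H^1\Big)+o(\delta).$$
Here $Q_c$ is the core of the limit sandwich, $\kappa$ its curvature, $M$ its bending moment, and $q$ the divergence of the membrane force in its upper face.

- The density $\gamma_k$ is the value of a finite-dimensional convex problem involving $j_0$.
- The density $\beta$ vanishes exactly where the twisting moment on the edge does.
- The coefficient of $\delta$ is positive, so the rate $\delta$ is sharp for every load in this class.
- In $o(\delta)$-optimal designs, the material in the core, divided by $\delta$, has limit density $\partial_k\gamma_k(t\kappa,q)$.

No regularity is assumed on the limit solution; what is needed is proved. In-plane loads and non-quadratic potentials are not covered by the expansion.

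*Outline of the paper.* Section 2 describes the limit sandwich and states the main results. Section 3 treats the edge. The lower and upper bounds are proved in Sections 4 and 5, and combined in Section 6. Section 7 contains an example.

## 2 The limit problem and its first correction

Let $\mathbb S^n$ be the space of symmetric $n\times n$ matrices, and embed $\mathbb S^2$ in $\mathbb S^3$ by adding zeros. For $T\in\mathbb S^3$, $T'$ is the in-plane block and $T^s=(T_{13},T_{23})$. For $q\in\mathbb R^2$ set $\hat q=q\otimes e_3+e_3\otimes q$. We write $[[\,\cdot\,]]=\int_I\cdot\,dt$ and $\|\cdot\|$ for $L^2$ norms. Cofactors are those of $2\times2$ matrices. We assume:

**(H1)** $D$ is bounded, open, connected and of class $C^\infty$.

**(H2)** $j(Z)=\frac12AZ\cdot Z$, with $A$ symmetric and positive definite on $\mathbb S^3$.

**(H3)** $F=F_3e_3$ with $F_3\in H^1(Q)^*$. Its restriction $\overline F$ to functions of $x'$ is nonzero, vanishes on affine functions, and has the form
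$$\langle\overline F,v\rangle=\int_Dp\,v+\int_{\partial D}p_\partial\,v,\qquad p\in L^2(D),\quad p_\partial\in H^{1/2}(\partial D).$$

Fix $k>0$. Let $d\in C^\infty(\overline D)$ be positive in $D$ and equal to the distance from $\partial D$ near $\partial D$, and put $\nu=\nabla d$. Let $\rho$ be a radial mollifier supported in $\{|z|<\frac12\}\subset\mathbb R^2$. Convolutions act on the horizontal variables only. Define
$$\bar j(z)=\min_{Z'=z}j(Z)=\tfrac12\bar Az\cdot z,\qquad j_0(Z)=\sup\{Z\cdot\xi-j^*(\xi):\ \det\xi=0\}.$$
The minimum is attained at $Z=Hz$, where $H$ is linear and $AHz=\bar Az$. The function $j_0\le j$ is convex, 2-homogeneous and coercive. Its conjugate $j_0^*$ is the convexification of the restriction of $j^*$ to singular matrices, and equals $j^*$ on them [10, (2.25)–(2.26)].

### 2.1 Stress formulation and relaxation

We call $T\in L^2(Q;\mathbb S^3)$ *admissible* if $\int_QT\cdot e^\delta(u)=\langle F,u\rangle$ for all $u\in H^1(Q;\mathbb R^3)$. In the variables $y=(x'/\delta,t)$, with $T$ extended by zero, this reads $\operatorname{div}_yT=-\delta^2F$. By duality [10, (4.3)], $\mathcal C^\delta(\omega)$ is the minimum of $\int j^*(T)$ among admissible fields vanishing outside $\omega$. Hence
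$$\phi^\delta(k)=\inf_{T\text{ admissible}}\int_Qg_k(T),\qquad g_k(\xi)=j^*(\xi)+k1_{\{\xi\ne0\}}.$$
Let $\mathcal W(\Omega)$ be the set of divergence-free $W\in L^2(\mathbb R^3;\mathbb S^3)$ vanishing outside $\Omega$, and set
$$G_k(\xi)=\inf\Big\{\int_{(0,1)^3}g_k(\xi+W):\ W\in\mathcal W((0,1)^3)\Big\}.$$
The next lemma is a variant of known relaxation results. It uses sequential laminates [2, 14] and a correction of small support in the spirit of [1, 6].

**Lemma 2.1.** *(i) For $k\ge0$, $G_k$ is concave and nondecreasing in $k$, and $g_k^{**}\le G_k\le g_k$. Moreover, uniformly for bounded $k$,*
$$|G_k(\xi)-G_k(\xi')|\le C(1+|\xi|+|\xi'|)|\xi-\xi'|,\tag{2.1}$$
*and, for all $k\ge 0$,*
$$G_k(\xi)\le\inf_{0<\theta\le1}\{j_0^*(\xi)/\theta+k\theta\}\le2\sqrt{kj_0^*(\xi)}+C|\xi|^2.\tag{2.2}$$
*(ii) Let $\Omega$ be bounded and open, $T\in L^2(\Omega;\mathbb S^3)$ and $\tau>0$. With $W$ ranging over $\mathcal W(\Omega)$,*
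$$\inf_W\int_\Omega g_k(T+W)\le\int_\Omega G_k(T),\qquad \inf_{|\{T+W\ne0\}|\le\tau}\int_\Omega j^*(T+W)\le\sup_{k'\ge0}\Big\{\int_\Omega G_{k'}(T)-k'\tau\Big\}.$$

*Proof.* (i) The first assertions follow from the definition and Jensen's inequality. By Vitali's theorem, the mean value $G_k(\xi)$ can be approached in any bounded open set.

Let $\xi=\theta\xi_1+(1-\theta)\xi_2$ with $\xi_1-\xi_2$ singular, and choose a frame in which $(\xi_1-\xi_2)e_3=0$. Take a periodic $\varphi$ with $\varphi''$ equal to $1-\theta$ and $-\theta$ on alternate intervals, and a cut-off $\chi$ of the cube. The field
$$W=\operatorname{curl}\operatorname{curl}^T\big(\chi\,\varepsilon^2\varphi(y_3/\varepsilon)\operatorname{cof}(\xi_1-\xi_2)\big)$$
is symmetric, divergence-free, and bounded independently of $\chi$ once $\varepsilon$ is small. Furthermore $\xi+W$ equals $\xi_1$ and $\xi_2$ on open sets of measure close to $\theta$ and $1-\theta$. Inserting almost optimal fields in these sets shows that $G_k$ is convex along singular directions. It is thus separately convex in a basis of rank-one matrices. As it has quadratic growth, (2.1) follows.

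Let now $\xi_i$ be singular, $\theta_i>0$ and $\sum\theta_i\le1$. Put
$$\zeta_i=\sum_{l\le i}\theta_l\xi_l,\qquad c_i=\sum_{l\le i}\theta_l(j^*(\xi_l)+k),\qquad\lambda_i=1-\sum_{l<i}\theta_l.$$
Convexity of $j^*$ gives $G_k(\zeta_{i-1}+\lambda_i\xi_i)\le c_{i-1}+\lambda_i(j^*(\xi_i)+k)$. The matrix $\zeta_i$ lies between $\zeta_{i-1}$ and $\zeta_{i-1}+\lambda_i\xi_i$, with weight $\theta_i/\lambda_i$ on the latter. By induction $G_k(\zeta_i)\le c_i$. Writing $\xi/\theta$ as a convex combination of singular matrices gives (2.2).

(ii) Write $T=\sum_{n\ge0}T_n$, where each $T_n$ is constant on finitely many disjoint cubes in $\Omega$ and zero elsewhere, and $\|T_n\|\le\varepsilon4^{-n}$ for $n\ge1$. By (2.2), for $n\ge1$ there is $W_n\in\mathcal W(\Omega)$ with $\int g_1(T_n+W_n)\le C\varepsilon4^{-n}$. Then $R=\sum_{n\ge1}(T_n+W_n)$ satisfies
$$R-(T-T_0)\in\mathcal W(\Omega),\qquad\|R\|^2+|\{R\ne0\}|\le C\varepsilon.$$
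Treat $T_0$ cube by cube, add $R$, and let $\varepsilon\to0$. This proves the first inequality.

For the second, consider the pairs $(|\{T_0+W\neq0\}|,\int j^*(T_0+W))$ obtained by working cube by cube. They form a convex set, since each cube can be split into two boxes filled with small copies of two given fields. The first coordinate can be arbitrarily small. By Lagrange duality, the least energy for a volume at most $\tau-C\varepsilon$ is $\max_{k'\ge0}\{\int G_{k'}(T_0)-k'(\tau-C\varepsilon)\}$. By (2.2), the maximizing $k'$ stay bounded as $\varepsilon\to0$. We conclude as before. ∎

**Remark 2.2.** This proof applies to every convex, 2-homogeneous, coercive $j$. It bounds $\phi^\delta(k)$ by the fictitious material problem associated with $j_0$, for every balanced $H^{-1}$ load. That bound is the only use of the condition $|\operatorname{spt}F|=0$ in the proof of [10, Theorem 2.9]. For measurable designs, the condition can therefore be dropped there.

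### 2.2 The limit sandwich

Set $f(z)=[[\,[t^2\bar j(z)-k]_+]]$. The limit found in [10, (3.4)] is
$$\phi(k)=\max_{v\in H^2(D)}\Big\{\langle\overline F,v\rangle-\int_Df(\nabla^2v)\Big\}.$$
The in-plane displacement has been taken to be zero, because the energy is convex and even with respect to it. We have
$$f'(z)=\tfrac1{12}(1-8a^3)\bar Az,\qquad a=\min\big\{\tfrac12,\sqrt{k/\bar j(z)}\big\}.$$
The number $a$ depends only on $m=f'(z)$, and we write $a(m)$ and $h(m)=\frac12-a(m)$. Indeed $u=1/a\ge2$ solves $u-8u^{-2}=12s(m)$, where $s(m)=(\bar j^*(m)/k)^{1/2}$. For $m\ne0$, $z$ is also determined: $z=K(m):=u\bar A^{-1}m/s(m)$. Define
$$\Sigma(m,t)=t\bar Az\,1_{\{|t|>a(m)\}}.$$
Then $\Sigma(0,t)=0$, $[[\Sigma]]=0$, $[[t\Sigma]]=m$ and $|\Sigma|\le C(1+|m|)$.

For $m_i=f'(z_i)$ we have
$$c|m_1-m_2|^2\le(m_1-m_2)\cdot(z_1-z_2),\qquad|z_1-z_2|\le C(1+|m_1-m_2|),\tag{2.3}$$
$$h(m_1)|z_1-z_2|\le C|m_1-m_2|,\qquad[[\,|\Sigma(m_1,t)-\Sigma(m_2,t)|\,]]\le C|m_1-m_2|.\tag{2.4}$$
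Indeed, (2.3) holds because $f$ is convex, $f'$ is Lipschitz and $z-12\bar A^{-1}f'(z)$ is bounded. The first part of (2.4) follows from the formula for $K$, since $u$ is Lipschitz in $m$ and $hu=(u-2)/2\le C|m|$. For the second part, if $a_1\le a_2$, the integral is at most $Ch(m_2)|z_1-z_2|+Cu_1(a_2^2-a_1^2)$, and the last term is at most $C(u_1-u_2)$.

Fix a maximizer $\bar v$ and put
$$\kappa=-\nabla^2\bar v,\qquad M=f'(\kappa),\qquad\overline T=\Sigma(M,t),\qquad\overline\omega=\{|t|>a(M)\}.$$
The Euler equation is $-\int M\cdot\nabla^2v=\langle\overline F,v\rangle$ for all $v\in H^2(D)$. By (2.3), $M$ is unique. Moreover
$$\phi(k)=\int_Qg_k(\overline T)=\int_QG_k(\overline T),$$
because $g_k(\overline T)=\overline T\cdot tH\kappa-g_k^*(tH\kappa)$ and $g_k^*=[j-k]_+$.

Our bounds are expressed through the *excess*
$$\mathcal E_z(t,\xi)=g_k(\xi)-tHz\cdot\xi+[t^2\bar j(z)-k]_+.$$
We write $\mathcal G_z$ for the same expression with $G_k$ in place of $g_k$. Thus $0\le\mathcal G_z\le\mathcal E_z$.

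**Lemma 2.3.** *Let $m=f'(z)$, $T\in L^2(I;\mathbb S^3)$, $V=T-\Sigma(m,t)$ and $\mathsf e=[[\mathcal E_z(t,T)]]$. With $C$ independent of $z$,*
$$[[|V|]]\le C\sqrt{\mathsf e},\qquad[[|V|^2]]\le C(\mathsf e+\sqrt{\mathsf e}),\qquad[[(\tfrac14-t^2)|V|]]\le C(\mathsf e+h(m)\sqrt{\mathsf e}),$$
$$\big(1-|t|/a(m)\big)\big(1_{\{T\ne0\}}+|T|^2\big)\le C\mathcal E_z(t,T)\quad\text{for }|t|<a(m).\tag{2.5}$$

*Proof.* Let $E$ be the symmetric difference of $\{T\ne0\}$ and $\{|t|>a\}$, and let $r^2=\bar j(z)$. Completing the square gives
$$\mathcal E_z(t,T)=1_{\{T\ne0\}}\,j^*(T-t\bar Az)+1_E\,|t^2r^2-k|.$$
If $r^2\le k$, then $|t^2r^2-k|\ge3k/4$. Otherwise $|t^2r^2-k|\ge k\big||t|-\sqrt k/r\big|$. In both cases $|E|^2\le C\mathsf e$. Since $|t\bar Az|^2\le C(k+|t^2r^2-k|)$, the first two bounds follow. For $|t|<a$, we have $|t\bar Az|\le C$ and $k-t^2r^2\ge k(1-|t|/a)$, which gives (2.5). The third bound then follows from $\frac14-t^2\le h+[a-|t|]_+$. ∎

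### 2.3 Regularity of the bending moment

**Lemma 2.4.** *One can write $M=M_0+\operatorname{cof}e(\psi)$, with $M_0\in H^2\cap H^1_0(D;\mathbb S^2)$ and $\psi\in H^1_0(D;\mathbb R^2)$. Moreover*
$$d^{3/8}\nabla M,\quad d^{3/8}\nabla^2\psi,\quad d^{-3/8}\kappa\ \in L^2(D).\tag{2.6}$$

*Proof.* Take $\varphi\in H^2\cap H^1_0(D)$ with outer normal derivative $p_\partial$. Then $p+\Delta\varphi$ is orthogonal to affine functions. Two applications of Bogovskii's right inverse of the divergence, followed by symmetrization, give $M_1\in H^2_0(D;\mathbb S^2)$ with $-\operatorname{div}\operatorname{div}M_1=p+\Delta\varphi$. The field $M_0=\varphi\,\mathrm{Id}+M_1$ satisfies the same Euler equation as $M$.

Extended by zero, $M-M_0$ has zero double divergence in $\mathbb R^2$. By Saint-Venant's theorem it equals $\operatorname{cof}e(\psi)$, with $\psi$ rigid on each component of $\mathbb R^2\setminus\overline D$. Subtract from $\psi$ a smooth field which equals these rigid motions near the components, and modify $M_0$ accordingly. Then $\psi\in H_0^1$.

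*Step 1: tangential derivatives.* We use difference quotients; compare [8] for nondegenerate systems with symmetric gradients. Let $X_s$ be the area-preserving flow of $\nabla^\perp\varphi$, where now $\varphi=d$ or $\varphi\in C_c^\infty(D)$. Put $\Delta_sw=w\circ X_s-w$ and $\Delta_s^2=\Delta_s+\Delta_{-s}$. By (2.3),
$$c\|\Delta_sM\|^2\le\int\Delta_s\kappa\cdot\Delta_sM=-\int\kappa\cdot\Delta_s^2M.$$
We have $\|\Delta_s^2M_0\|\le Cs^2$. Also $\int\kappa\cdot\operatorname{cof}e(\Delta_s^2\psi)=0$, since $\operatorname{cof}\kappa$ is divergence-free. The chain rule gives
$$\|\nabla\Delta_s^2\psi-\Delta_s^2\nabla\psi\|\le C|s|\,\|\Delta_s\nabla\psi\|+Cs^2.$$
Korn's inequality for $\Delta_s\psi\in H^1_0$ gives $\|\Delta_s\nabla\psi\|\le C\|\Delta_sM\|+C|s|$. Altogether $\|\Delta_s\nabla\psi\|\le C|s|$. Hence $\psi\in H^2_{\rm loc}(D)$ and $(\nabla^\perp d\cdot\nabla)\nabla\psi\in L^2(D)$.

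*Step 2: weighted estimate.* Let $w\ge0$ be Lipschitz and compactly supported in $D$. For $v\in H^2$ and $\Psi\in H^1$,
$$\operatorname{cof}\nabla^2v\cdot\nabla\Psi=\det(\nabla\Psi_1,\nabla\partial_2v)+\det(\nabla\partial_1v,\nabla\Psi_2).$$
Integration by parts therefore yields
$$\Big|\int w\operatorname{cof}\nabla^2v\cdot\nabla\Psi\Big|\le\int|\nabla v|\,|(\nabla^\perp w\cdot\nabla)\Psi|.$$
Apply this to coordinate difference quotients of $\bar v$ and $\psi$. Use (2.3), and move the difference quotient off $\kappa$ in the term containing $M_0$. In the limit,
$$\int w|\nabla M|^2\le C\int|\kappa|\Big(|(\nabla^\perp w\cdot\nabla)\nabla\psi|+|\nabla w||\nabla M_0|+w|\nabla^2M_0|\Big).$$
The choice $w=[d^\lambda-\varepsilon]_+$ and Step 1 give $\int d^\lambda|\nabla M|^2\le C\|d^{\lambda-1}\kappa\|$ for $0<\lambda\le1$.

Take first $\lambda=1$. Integration along normals gives $\int_{\{d=r\}}|M|^2\le C|\log r|$ for small $r$, so $d^{-3/8}\kappa\in L^2$. We may then take $\lambda=3/4$. Finally, $\nabla^2\psi$ is a linear function of $\nabla e(\psi)$. ∎

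In particular $M\in W^{1,1}(D)$. We say that functions $\varphi^\delta$, extended by zero, *blow up to* $\varphi(x_0,y)$ if $\varphi^\delta(x_0+\delta y',t)\to\varphi(x_0,y)$ in $L^2(\partial D\times B)$ for every bounded $B\subset\mathbb R^3$. Here $y=(y',t)$, and we write $y_1=y'\cdot\nu$, $y_2=y'\cdot\nu^\perp$. A family with $\|\varphi^\delta\|^2=o(\delta)$ blows up to $0$.

By (2.6), $s\mapsto\nabla\psi(\cdot+s\nu)$ is continuous in $L^2(\partial D)$ up to $s=0$. So $M_0$ blows up to $0$, while on $\{y_1>0\}$ the fields $M$, $\overline T$ and $\psi/\delta$ blow up to $M(x_0)$, $\Sigma(M(x_0),t)$ and $y_1\partial_\nu\psi(x_0)$. The trace of $M$ is $\operatorname{cof}(\partial_\nu\psi\odot\nu)$, where $\odot$ is the symmetrized tensor product. Hence $M\nu\cdot\nu=0$ on $\partial D$.

**Lemma 2.5.** *There are admissible fields*
$$T_0^\delta=12tM_0+6\delta(\tfrac14-t^2)\widehat{\operatorname{div}M_0}+R^\delta,\qquad\|R^\delta\|=o(\delta).$$
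*In particular, $T^\delta_0$ blows up to $0$.*

*Proof.* The first two terms equilibrate the transverse load $\langle F_3^*,w\rangle=\langle\overline F,[[6(\frac14-t^2)w]]\rangle$. The difference $F_3-F_3^*$ vanishes on functions of $x'$.

Given $u$, let $w=u_3-[[u_3]]$. Then $\|w\|+\|\partial_tw\|\le C\delta^2\|e^\delta(u)\|$. In the variables $y$, $e^\delta(u)$ is the strain of $(u'/\delta,u_3/\delta^2)$. Cover $\delta^{-1}D$, with bounded overlap, by uniformly Lipschitz sets of unit size, and apply Korn's inequality in the cylinders over them, as in [13]. The third component of a rigid motion is independent of $t$, so $\|\nabla_{x'}w\|\le C\delta\|e^\delta(u)\|$.

Since $L^2$ is dense in $H^1(Q)^*$, for each $\varepsilon>0$ we have
$$|\langle F_3-F_3^*,u_3\rangle|\le\varepsilon\|w\|_{H^1}+C_\varepsilon\|w\|\le(C\varepsilon\delta+C_\varepsilon\delta^2)\|e^\delta(u)\|.$$
Riesz's theorem provides $R^\delta$. ∎

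### 2.4 Main results

Define
$$P(x',t)=\int_t^{1/2}\overline T(x',s)\,ds,\qquad N=P(\cdot,0)=\tfrac12\big(\tfrac14-a(M)^2\big)\bar A\kappa,\qquad q=\operatorname{div}N.$$
By (2.4), $|\nabla_{x'}P|\le C|\nabla M|$. Almost everywhere, $\operatorname{div}P=q$ on $Q\setminus\overline\omega$ and $q=0$ on $\{M=0\}$. The *core* is $Q_c=\{M\ne0,\ |t|<a(M)\}$. For $\bar j(z)\le k$, set
$$\gamma_k(z,q)=\max\{Z\cdot\hat q:\ Z\in\mathbb S^3,\ Z'=z,\ j_0(Z)\le k\}.$$

For a unit vector $\nu$ and $m\ne0$, let $Y_\ell=\{0<y_1,y_2<\ell\}\times I$ and
$$b_\ell(m,\nu)=\inf_T\int_{Y_\ell}\mathcal E_{K(m)}(t,T)\,dy.$$
Here $T\in L^2$ vanishes outside $Y_\ell$ and is divergence-free in $\{y_1<\ell,\ 0<y_2<\ell\}$. Thus the edge and the two faces are traction-free. Restricting to two subcells along the edge gives $b_{2\ell}\ge2b_\ell$. We set
$$\beta(m,\nu)=\lim_{n\to\infty}2^{-n}b_{2^n}(m,\nu),\qquad\beta(0,\nu)=0,$$
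$$\phi_1(k)=\int_{Q_c}\gamma_k(t\kappa,q)\,dx+\int_{\partial D}\beta(M,\nu)\,d\mathcal H^1.$$
Each $b_\ell$ is upper semicontinuous for $m\neq0$, so $\beta$ is Borel.

**Theorem 2.6 (volume penalized problems).** *Assume (H1)–(H3) and let $k>0$.*

*(i) We have $0<\phi_1(k)<\infty$ and*
$$\phi^\delta(k)=\phi(k)+\delta\,\phi_1(k)+o(\delta).$$

*(ii) Suppose that $\mathcal C^\delta(\omega^\delta)+k|\omega^\delta|=\phi^\delta(k)+o(\delta)$. Then for every $\varphi\in C_c(D\times(-1,1))$,*
$$\lim_{\delta\to0}\frac1\delta\int_{\omega^\delta}\varphi\Big(x',\frac t{a(M)}\Big)dx=\int_{Q_c}\varphi\Big(x',\frac t{a(M)}\Big)\,\partial_k\gamma_k(t\kappa,q)\,dx.\tag{2.7}$$
*The derivative, taken with $\kappa$ and $q$ fixed, exists almost everywhere in $Q_c$.*

**Corollary 2.7 (volume constrained problems).** *Under the same assumptions, let $\tau=|\overline\omega|$. Then*
$$\mathcal I^\delta(\tau)=\phi(k)-k\tau+\delta\,\phi_1(k)+o(\delta).$$
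*Moreover (2.7) holds whenever $|\omega^\delta|=\tau$ and $\mathcal C^\delta(\omega^\delta)=\mathcal I^\delta(\tau)+o(\delta)$.*

## 3 The edge layer

That a twisting moment produces a layer at a free edge is classical for homogeneous plates [11]. Here the layer is itself optimized. We must show that it can be matched to the sandwich at negligible cost. Throughout this section we use the variables $y$.

Let $\sigma$ be an $\mathbb S^2$-valued field, vanishing for $t\notin I$, with $\operatorname{div}[[\sigma]]=0$ and $\operatorname{div}\operatorname{div}[[t\sigma]]=0$. With $J\sigma=\int_{-\infty}^t\sigma$, set
$$\mathcal L\sigma=\sigma-\widehat{\operatorname{div}J\sigma}+(\operatorname{div}\operatorname{div}J^2\sigma)\,e_3\otimes e_3.$$
This is the only divergence-free distribution which has in-plane part $\sigma$ and vanishes for $|t|>\frac12$. If $[[\sigma]]=[[t\sigma]]=0$, Leibniz's rule gives, for $\chi=\chi(y')$,
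$$[[|\mathcal L(\chi\sigma)|^2]]\le C\|\chi\|_{C^2}^2\,[[|\mathcal L\sigma|^2]].\tag{3.1}$$

Fix a smooth $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$, and fix $\varepsilon\in(0,1)$. For $m\nu\cdot\nu=0$ define
$$w_m=\chi(y_1)\Sigma(m,t)+12t\,y_1\chi'(y_1)\,m,\qquad B_m=\mathcal L(w_m*\rho_\varepsilon),$$
$$\beta_0(m,\nu)=\int_0^3[[G_k(B_m)-g_k(\Sigma(m,t))]]\,dy_1.$$
The field $B_m$ vanishes for $y_1<\frac12$, equals $\Sigma(m,t)$ for $y_1\ge3$, and satisfies $|B_m|\le C_\varepsilon(1+|m|)$.

**Proposition 3.1.** *Let $m\nu\cdot\nu=0$. Then $c|m\nu|^2\le\beta\le\beta_0$, and $\beta=0$ if $m\nu=0$. Moreover*
$$\inf_{\ell\ge3,\ W\in\mathcal W(Y_\ell)}\ \frac1\ell\int_{Y_\ell}\big[G_k(B_m+W)-G_k(B_m)\big]\le\beta-\beta_0.\tag{3.2}$$

*Proof.* The case $m=0$ is trivial. Otherwise write $z=K(m)$, $B=B_m$, $\Sigma=\Sigma(m,t)$ and $\mathcal G=\mathcal G_z$.

*Step 1: preliminary facts.* The field $tHz$ is a symmetric gradient, so it is orthogonal to $\mathcal W(Y_\ell)$. By Lemma 2.1, $b_\ell$ is therefore unchanged when $\mathcal E_z$ is replaced by $\mathcal G$.

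Next, $[[tB']]=((y_1\chi)*\rho_\varepsilon)'\,m$ has integral $3m$ over $0<y_1<3$. Equilibrium gives $[[tBe_3]]=\partial_1[[\frac12t^2B\nu]]$, which has integral zero because $\Sigma$ is odd in $t$. Thus $\int_0^3[[(B-\Sigma)\cdot tHz]]\,dy_1=0$. For $\ell\ge3$ and $W\in\mathcal W(Y_\ell)$ we obtain
$$\int_{Y_\ell}\mathcal G(t,B+W)=\ell\beta_0+\int_{Y_\ell}[G_k(B+W)-G_k(B)].\tag{3.3}$$
In particular $\beta\le\beta_0$.

If $m\nu=0$, then $\Sigma$ is a competitor with zero excess. In general, test a competitor $T$ for $b_1$ against $t\varphi(y')e$, where $e\in\mathbb R^2$ and $\varphi$ is a fixed cut-off with nonzero integral on the edge. This gives $|m\nu|\le C\int_{Y_1}|T-\Sigma|$. Lemma 2.3 yields $c|m\nu|^2\le b_1\le\beta$.

*Step 2: potentials.* From now on constants may depend on $m$ and $\varepsilon$. Fix a large integer $n$, then a much larger dyadic $\ell$. Take a competitor $T$ with excess at most $\ell\beta+1$, and set $V=T-B$ and $\mathsf e=[[\mathcal E_z(t,T)]]$. Equilibrium gives
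$$\operatorname{div}[[V']]=0,\qquad\operatorname{div}[[tV']]=[[V^s]],\qquad\operatorname{div}[[V^s]]=0.$$
Hence $[[V']]=\operatorname{cof}\nabla^2\alpha$ and $[[tV']]=\operatorname{cof}e(\Psi)$, with $\alpha$ and $\Psi$ vanishing for $y_1<0$. Note that $|\nabla\operatorname{curl}\Psi|=2|[[V^s]]|$.

Choose bounded functions $\pi_0(t)$ even and $\pi_1(t)$ odd, supported in $\{a(m)<|t|<\frac12\}$, with $[[\pi_0]]=[[t\pi_1]]=1$. Put $U=V'-\pi_0[[V']]-\pi_1[[tV']]$. Then $[[U]]=[[tU]]=0$, and
$$V=\mathsf W[U,\alpha,\Psi]:=\mathcal L\big(U+\pi_0\operatorname{cof}\nabla^2\alpha+\pi_1\operatorname{cof}e(\Psi)\big).$$
Define
$$\mathsf D=\mathsf e+1_{\{y_1<3\}}+|\nabla^2\alpha|^2+\frac{|\nabla\alpha|^2}{y_1^2}+\frac{\alpha^2}{y_1^4}+|\nabla\Psi|^2+\frac{|\Psi|^2}{y_1^2}+|\nabla\operatorname{curl}\Psi|^2.$$
We apply Lemma 2.3, Korn's inequality on a square with one clamped side, and Hardy's inequality. They give $\int_{(0,\ell)^2}\mathsf D\le C\ell$ and $[[|\mathcal LU|^2]]\le C(\mathsf D+\sqrt{\mathsf D})$. By De Giorgi's slicing argument, there is $L\in\{2^2,\dots,2^{n+1}\}$ with
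$$\int_{\{L<y_1<2L\}}\mathsf D\le C\ell/n.$$

*Step 3: cutting off away from the edge.* Let $\chi_0(y_1)$ pass from $1$ to $0$ on $[L,L+1]$. Let $\chi_1(y_1)$ do so on $[\frac32L,2L]$, with $|\chi_1^{(i)}|\le CL^{-i}$. Tile $(L,2L)\times(0,\ell)$ by squares $S$ of side $L$, each carrying a rescaled bump $\rho_S$ of integral one. With $w=(1-\chi_0)\operatorname{curl}(\chi_1\Psi)$, Bogovskii's operator gives $\Psi_S\in H^1_0(S)$ such that
$$\operatorname{curl}\Psi_S=w-\rho_S\int_Sw,\qquad\|\nabla\Psi_S\|\le C\|w\|_{L^2(S)}.$$
Set $\tilde\Psi=\chi_1\Psi-\sum_S\Psi_S$ and $W_1=\mathsf W[\chi_0U,\chi_1\alpha,\tilde\Psi]$. Then
$$\operatorname{curl}\tilde\Psi=\chi_0\operatorname{curl}\Psi+\sum_S\rho_S\int_Sw.$$
The gradient of the last sum has squared $L^2$ norm at most $C\ell/n$. Its $L^1$ norm is at most $C\sum_S\|w\|_{L^2(S)}\le C\ell/\sqrt n$.

We estimate $\int\mathcal G(t,B+W_1)$ in four regions.

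- For $y_1<L$, $B+W_1=T$. The contribution is at most $\ell\beta+1$.
- For $L<y_1<L+1$, (3.1) gives $\int|W_1|^2\le C\ell/\sqrt n$. By (2.1), the contribution is at most $C\ell n^{-1/4}$.
- For $L+1<y_1<2L$, $\int|W_1|^2\le C\ell/n$. Where $|t|>a$, $\mathcal G(t,\Sigma+W_1)\le j^*(W_1)$. Where $|t|<a$, $|W_1|\le C|\nabla\operatorname{curl}\tilde\Psi|$ and $\mathcal G\le C(|W_1|+|W_1|^2)$. The contribution is at most $C\ell/\sqrt n$.
- For $y_1>2L$, the excess is zero.

*Step 4: cutting off along the edge.* The squared $L^2$ norms of $\mathcal L(\chi_0U)$, of $\chi_1\alpha$ and its first two derivatives, and of $\tilde\Psi$, $\nabla\tilde\Psi$, $\nabla\operatorname{curl}\tilde\Psi$ sum to at most $C_n\ell$. Within distance $\sqrt\ell$ of each end of $(0,\ell)$, there is thus a unit interval of values of $y_2$ over which this sum is at most $C_n\sqrt\ell$.

Multiply the three arguments of $\mathsf W$ by a cut-off $\chi_2(y_2)$ whose transitions lie in these intervals. The resulting field $W$ belongs to $\mathcal W(Y_\ell)$. The transitions cost at most $C_n\sqrt\ell$, and the two end portions, where $W=0$, cost at most $C\sqrt\ell$. Therefore
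$$\int_{Y_\ell}\mathcal G(t,B+W)\le\ell\beta+C\ell n^{-1/4}+C_n\sqrt\ell.$$
Divide by $\ell$, let $\ell\to\infty$ and then $n\to\infty$, and use (3.3). ∎

## 4 The lower bound

The curvature $\kappa$ has no known regularity where $M=0$. We therefore measure the excess with respect to a regularization.

**Lemma 4.1.** *There are $\kappa^\delta\in C^\infty(\overline D;\mathbb S^2)$ such that $\delta\nabla\kappa^\delta$ is locally bounded in $D$ uniformly in $\delta$, and $M^\delta=f'(\kappa^\delta)$ satisfies*
$$\|M^\delta-M\|=o(\delta^{1/2}),\qquad\|h(M^\delta)\nabla\kappa^\delta\|=o(\delta^{-1/2}).\tag{4.1}$$
*Uniformly among admissible $T$,*
$$\int_Qg_k(T)\ge\phi(k)+(1-o(1))\int_Q\mathcal E_{\kappa^\delta}(t,T)-o(\delta).\tag{4.2}$$

*Proof. Step 1: regularization.* For small $\eta$ and $|z|\le\frac12$, let $X_z(x')=x'+\eta(\nu(x')+z)$. For $0\le s\le1$, the map $x'\mapsto x'+s\eta(\nu+z)$ has Jacobian close to one. It sends $x'$ to a point of $D$ where $cs(d(x')+\eta)\le d\le d(x')+C\eta$. By (2.6), uniformly in $z$,
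$$\|(d+\eta)^{3/8}(M\circ X_z-M)\|\le C\eta\int_0^1s^{-3/8}ds,\qquad\|(d+\eta)^{-3/8}(\kappa\circ X_z-\kappa)\|\to0.$$
For the second assertion, use continuity of translations on $\{d>r\}$, and bound the rest by $C\|d^{-3/8}\kappa\|_{L^2(\{d<r+C\eta\})}$. Consequently
$$\int_D|\kappa\circ X_z-\kappa|\,|M\circ X_z-M|=o(\eta),\qquad\|M\circ X_z-M\|^2=o(\eta),\tag{4.3}$$
the second relation following from (2.3).

Set $v^\delta=(\bar v*\rho_\eta)\circ X_0$ and $\kappa^\delta=-\nabla^2v^\delta$. By the chain rule there is a uniformly bounded function $r\geq 0$, with $\|r\|\le C\eta$, such that
$$\Big|\kappa^\delta-\int\kappa\circ X_z\,\rho(z)\,dz\Big|\le r,\qquad\eta|\nabla\kappa^\delta|\le C\inf_{\zeta\in\mathbb S^2}\int_{|z|<1/2}|\kappa\circ X_z-\zeta|\,dz+r.\tag{4.4}$$
Since $\kappa-12\bar A^{-1}M$ is bounded and $M\in H^1_{\rm loc}$, Poincaré's inequality shows that $\eta\nabla\kappa^\delta$ is locally bounded.

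For fixed $x'$, the function $\mathcal B(\zeta)=f(\zeta)-f(\kappa)-M\cdot(\zeta-\kappa)$ is convex and nonnegative, with Lipschitz gradient. Hence
$$c|f'(\zeta)-M|^2\le\mathcal B(\zeta)\le(f'(\zeta)-M)\cdot(\zeta-\kappa),\qquad\mathcal B(\zeta+\zeta')\le2\mathcal B(\zeta)+C|\zeta'|^2.$$
Jensen's inequality, (4.3) and (4.4) give $\int\mathcal B(\kappa^\delta)=o(\eta)$ and $\|M^\delta-M\|^2=o(\eta)$. Therefore $\mathsf r=r+\int_{|z|<1/2}|M\circ X_z-M^\delta|\,dz$ satisfies $\|\mathsf r\|^2=o(\eta)$. Taking $\zeta=\kappa^\delta$ in (4.4) and using (2.3)–(2.4), we get
$$\eta|\nabla\kappa^\delta|\le C(1+\mathsf r),\qquad\eta\,h(M^\delta)|\nabla\kappa^\delta|\le C\mathsf r.\tag{4.5}$$
Choose $\eta=\eta(\delta)$ with $\eta/\delta\to\infty$ so slowly that all these $o(\eta)$ quantities are $o(\delta)$. This proves (4.1).

*Step 2: the energy inequality.* With $\pi(t)=\frac12(t^2-\frac14)$, set
$$u'=-t\nabla v^\delta+2\delta\pi\,(H\kappa^\delta)^s,\qquad u_3=v^\delta+\delta^2\pi\,(H\kappa^\delta)_{33}.$$
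Then $e^\delta(u)=tH\kappa^\delta+\delta\pi\,\Xi$, where $\Xi=\Xi(x')$ and $|\Xi|\le C|\nabla\kappa^\delta|$. Also $\langle F,u\rangle=\langle\overline F,v^\delta\rangle+O(\delta^2/\eta)$. Admissibility and the Euler equation give
$$\int_Qg_k(T)=\int_Q\mathcal E_{\kappa^\delta}(t,T)+\phi(k)-\int_D\mathcal B(\kappa^\delta)-\delta\int_Q\pi\,\Xi\cdot T+o(\delta).$$
By parity we may replace $T$ by $T-\Sigma(M^\delta,t)$ in the last integral. Let $\mathsf e=[[\mathcal E_{\kappa^\delta}(t,T)]]$. By Lemma 2.3 and (4.5), that term is bounded by
$$C\delta\int_D|\nabla\kappa^\delta|\Big(\min\{\mathsf e,\sqrt{\mathsf e}\}+h(M^\delta)\sqrt{\mathsf e}\Big)\le C\frac\delta\eta\int_D(\mathsf e+\mathsf r^2).$$
This proves (4.2). ∎

**Proposition 4.2.** *Let $T^\delta$ be admissible. Then*
$$\liminf_{\delta\to0}\ \delta^{-1}\Big(\int_Qg_k(T^\delta)-\phi(k)\Big)\ge\phi_1(k).$$
*If this quotient converges to $\phi_1(k)$, then (2.7) holds for $\omega^\delta=\{T^\delta\ne0\}$.*

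*Proof.* We pass freely to subsequences, and abbreviate $T=T^\delta$, $\omega=\omega^\delta$, $\mathcal E=\mathcal E_{\kappa^\delta}(t,T)$. By (4.2) we may assume $\int_Q\mathcal E\le C\delta$.

*Step 1: the edge.* Fix $\ell$. For $x_0\in\partial D$, let $E^\delta(x_0)$ be the integral of $(1_Q\mathcal E)(x_0+\delta y',t)$ over $\{-1<y_1<\ell,\ 0<y_2<\ell\}\times I$. By Fubini's theorem,
$$\int_{\partial D}E^\delta\le(1+o(1))\frac\ell\delta\int_{\{d<2\ell\delta\}\times I}\mathcal E.$$
Along a subsequence, for a.e. $x_0$, the blow-ups of $T_0^\delta$ and $M^\delta$ converge in $L^2$ to $0$ and $M(x_0)1_{\{y_1>0\}}$. If $M(x_0)\ne0$, then by (2.4) the blow-up of $\kappa^\delta$ converges to $K(M(x_0))$ on the part of the cell lying in the plate.

The rescaled field $T-T_0^\delta$ is divergence-free. After a translation by $C\delta\nu(x_0)$, its restriction to $Y_\ell$ is a competitor for $b_\ell$. It is bounded in $L^2$ whenever $E^\delta(x_0)$ is bounded. Using the definition of $b_\ell$ through $\mathcal G$, together with (2.1), we get $\liminf E^\delta(x_0)\ge b_\ell(M(x_0),\nu(x_0))$. Fatou's lemma and monotone convergence now give, for every $D'\Subset D$,
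$$\liminf\frac1\delta\int_{(D\setminus D')\times I}\mathcal E\ge\int_{\partial D}\beta(M,\nu).\tag{4.6}$$

*Step 2: removing concentrations.* Put $\varepsilon_\delta=|\log\delta|^{-1/2}$. Call a square $S$ of the grid of side $\delta$ *bad* if $\int_{(S\cap D)\times I}\mathcal E>\varepsilon_\delta\delta^2$. There are at most $C/(\varepsilon_\delta\delta)$ bad squares. With $\mathcal Z$ the set of their centres, define
$$\zeta^\delta(x')=\min\Big\{1,\ \frac{\log_+(\operatorname{dist}(x',\mathcal Z)/\delta)}{\log\delta^{-1/4}}\Big\}.$$
This function vanishes on bad squares and tends to $1$ in measure. It satisfies $\delta|\nabla\zeta^\delta|\le C$ and
$$\|\nabla\zeta^\delta\|^2\le C/(\varepsilon_\delta\delta|\log\delta|)=o(1/\delta).$$

Consider the open set $\mathcal O=\{(x,m)\in Q\times\mathbb S^2:\ m\ne0,\ |t|<a(m)\}$ and the maps $\Pi^\delta(x)=(x,M^\delta(x'))$, $\Pi(x)=(x,M(x'))$. Let $\mathsf L$ be the image under $\Pi$ of Lebesgue measure on $Q_c$. By (2.5), $1_\omega+|T|^2\le C\mathcal E$ wherever $\Pi^\delta$ lies in a given compact subset of $\mathcal O$. So the images under $\Pi^\delta$ of
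$$\delta^{-1}(\zeta^\delta)^2\,(\mathcal E,\,1_\omega,\,T)\,dx$$
converge weakly on $\mathcal O$ to measures $(\lambda,\mu,\Lambda)$, with $\mu\ll\lambda$.

For $\varphi\in C_c^\infty(\mathcal O)$, put $\varphi^\delta=\zeta^\delta\,\varphi\circ\Pi^\delta$. By Lemma 4.1, $\nabla_y\varphi^\delta$ is bounded and $\|\nabla_{x'}\varphi^\delta\|=o(\delta^{-1/2})$. The same holds for $\tilde\varphi=\zeta^\delta\varphi^\delta$.

*Step 3: identification of the shear.* Test equilibrium with the displacements $(J\tilde\varphi)e_i$, $i=1,2,3$:
$$\frac1\delta\int T^s\tilde\varphi=-\int T'\,\nabla_{x'}J\tilde\varphi,\qquad\frac1\delta\int T_{33}\tilde\varphi=\delta\langle F_3,J\tilde\varphi\rangle-\int T^s\cdot\nabla_{x'}J\tilde\varphi.$$
By Lemma 2.3, (2.4) and (4.1), $\|\,[[|T-\overline T|]]\,\|_{L^2(D)}\le C\sqrt\delta$. We may therefore replace $T$ by $\overline T$ on the right, up to $o(1)$. Since $-\int\overline T\,\nabla_{x'}J\tilde\varphi=\int\tilde\varphi\operatorname{div}P$, dominated convergence gives
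$$\Lambda^s=q\,\mathsf L,\qquad\Lambda_{33}=0.\tag{4.7}$$

*Step 4: a Hashin–Shtrikman estimate.* We localize the Fourier argument of [2, 3]; compare the lower bounds of [4, 7]. Fix $Z\in\mathbb S^3$. For $\xi\in\mathbb S^3$, $s\in\mathbb R$ and a unit vector $n$,
$$sZ\cdot\xi\le j^*(\xi)+j_0(Z)s^2+C_Z|\xi n|(|\xi|+|s|).\tag{4.8}$$
This follows by applying the definition of $j_0$ to $(\mathrm{Id}-n\otimes n)\,\xi\,(\mathrm{Id}-n\otimes n)$.

Set $\Theta=\varphi^\delta T$ and $\vartheta=\varphi^\delta1_\omega$. We take derivatives and Fourier transforms $\mathcal F$ in $y$, but normalize all norms by the measure $dx$. Then $\|\Theta\|^2+\|\vartheta\|^2\le C\delta$, and
$$\operatorname{div}_y\Theta=T\nabla_y\varphi^\delta-\delta^2\varphi^\delta F.$$
The first term is $O(\sqrt\delta)$ in $L^2$ and the second is $O(\delta)$ in $H^{-1}$. With $n=\varsigma/|\varsigma|$ and $R\ge1$, it follows that
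$$\int_{|\varsigma|>R}|\mathcal F\Theta(\varsigma)\,n|^2\le C\delta/R^2+C\delta^2.$$
In each unit cube of the $y$-grid, $\{\Theta\ne0\}$ has relative volume at most $C\varepsilon_\delta$. The Sobolev and Hölder inequalities on these cubes give
$$\int_{|\varsigma|<R}|\mathcal F\Theta|^2\le C_R\|\Theta\|_{H^{-1}}^2\le C_R\,\varepsilon_\delta^{2/3}\delta.$$
Thus $\|(\mathcal F\Theta)n\|^2=o(\delta)$. Apply (4.8) to the real and imaginary parts of $(\mathcal F\Theta,\mathcal F\vartheta)$. Plancherel's theorem yields
$$\int(\varphi^\delta)^2Z\cdot T\le\int(\varphi^\delta)^2\big(j^*(T)+j_0(Z)1_\omega\big)+o(\delta).$$
Where $\Pi^\delta\in\mathcal O$, we have $\mathcal E=j^*(T)+k1_\omega-tHK(M^\delta)\cdot T$. Hence, as measures on $\mathcal O$,
$$\lambda\ge\big(Z-tHK(m)\big)\cdot\Lambda+\big(k-j_0(Z)\big)\mu.$$

*Step 5: conclusion.* Let $\lambda^a,\mu^a$ be the densities of the parts absolutely continuous with respect to $\mathsf L$. The last inequality holds for densities almost everywhere, simultaneously for all $Z$, by continuity in $Z$. Choose $Z$ with $Z'=t\kappa$ and use (4.7). For a.e. point of $Q_c$ and all $k'\ge\bar j(t\kappa)$,
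$$\lambda^a\ge\gamma_{k'}(t\kappa,q)+(k-k')\mu^a-tH\kappa\cdot\hat q.\tag{4.9}$$
The last term is integrable and odd in $t$. Taking $k'=k$ gives $\lambda(\mathcal O)\ge\int_{Q_c}\gamma_k$. Together with (4.6) and (4.2), this proves the lower bound.

Suppose now that the quotient converges to $\phi_1(k)$. Then for every $D'\Subset D$,
$$\limsup\frac1\delta\int_{D'\times I}\mathcal E\le\int_{Q_c}\gamma_k=\lambda(\mathcal O).\tag{4.10}$$
Thus $\lambda$ and $\mu$ are absolutely continuous with respect to $\mathsf L$, and (4.9) is an equality for $k'=k$. So $\mu^a$ is a supergradient at $k$ of the concave function $k'\mapsto\gamma_{k'}(t\kappa,q)$. By homogeneity,
$$\gamma_{k'}(t\kappa,q)=|t|\,\gamma_{k'/t^2}(\operatorname{sign}(t)\kappa,q).$$
For fixed $x'$, this function is differentiable at $k$ for all but countably many $t$. Hence $\mu^a=\partial_k\gamma_k$.

Let $\varphi$ be as in (2.7) and $\vartheta\in C_c(\mathcal O;[0,1])$. By (2.5) and (4.10),
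$$\limsup\frac1\delta\int_\omega\Big|\varphi\Big(x',\frac t{a(M^\delta)}\Big)\Big|\big(1-(\zeta^\delta)^2\,\vartheta\circ\Pi^\delta\big)\le C\int(1-\vartheta)\,d\lambda.$$
Letting $\vartheta\uparrow1$ proves (2.7) with $M^\delta$ in place of $M$ on the left. Finally, $1/a$ is Lipschitz, and by (4.1) the set $\{|M^\delta-M|>\varepsilon\}$ has area $o(\delta)$ for every $\varepsilon>0$. Uniform continuity of $\varphi$, and the bound just obtained for test functions of larger support, allow us to replace $M^\delta$ by $M$. ∎

## 5 The upper bound

Let $\mathcal S$ be the set of $\sigma\in C_c^\infty(D;L^2(I;\mathbb S^2))$ with $[[\sigma]]=[[t\sigma]]=0$. For $k'\geq0$ put
$$\mathcal A_{k'}(\sigma)=\int_{Q\setminus\overline\omega}\Big(2\sqrt{k'j_0^*(\sigma+\hat q)}-t\kappa\cdot\sigma\Big).$$

**Lemma 5.1.** *For all $\varepsilon,R>0$ there is $\sigma\in\mathcal S$ such that*
$$\mathcal A_k(\sigma)\le\int_{Q_c}\gamma_k(t\kappa,q)+\varepsilon,\qquad\int_{Q\setminus\overline\omega}\sqrt{j_0^*(\sigma+\hat q)}\ge R.$$

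*Proof.* The function $2\sqrt{kj_0^*}$ is the support function of the compact convex set $\{j_0\le k\}$. The minimax theorem gives
$$\gamma_k(z,q)=\inf_{\sigma\in\mathbb S^2}\Big\{2\sqrt{kj_0^*(\sigma+\hat q)}-z\cdot\sigma\Big\}.$$
Since $q\in L^1$, measurable selection and dominated convergence provide a bounded, almost optimal $\sigma$. We can take it supported in $Q_c\cap\{h(M)>\varepsilon'\}$ for some $\varepsilon'>0$, this set having positive measure.

Add to it $\theta\,t\bar A\kappa$, where $\theta\ge0$ is bounded, has a large prescribed integral, and is supported in the part of this set where $\bar j(t\kappa)>k-\varepsilon''$. By sublinearity, $\mathcal A_k$ increases by at most $C\varepsilon''\int\theta$, which is small for small $\varepsilon''$. The second requirement is then met.

Extend $\sigma$ boundedly into $\overline\omega$ so that $[[\sigma]]=[[t\sigma]]=0$. Finally cut off and mollify in $x'$. Both functionals are continuous in $L^2$. ∎

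**Proposition 5.2.** *Given $\varepsilon\in(0,1)$, there is $L_0\ge3$ with the following property. For every $\sigma\in\mathcal S$ there are admissible $T^\delta$ such that*
$$\int_Q(1+|\overline T|+|T^\delta|)\,|T^\delta-\overline T|=O(\delta),\tag{5.1}$$
*and, uniformly for $0\le k'\le k$,*
$$\int_QG_{k'}(T^\delta)\le\int_Qg_{k'}(\overline T)+\delta\Big(\mathcal A_{k'}(\sigma)+\int_{\partial D}\beta+C\varepsilon+CL_0(k-k')\Big)+o(\delta).\tag{5.2}$$
*The constant $C$ is independent of $\varepsilon$ and $\sigma$.*

*Proof.* With $\chi^\delta=\chi(d/\delta)$, define
$$w^\delta=12t\operatorname{cof}e(\chi^\delta\psi)+\chi^\delta(\overline T-12tM),\qquad T_1^\delta=T_0^\delta+\mathcal L\big(w^\delta*\rho_{\varepsilon\delta}+\delta\sigma\big).$$
Here $\mathcal L$ acts in the variables $y$, so each derivative in $x'$ carries a factor $\delta$. We have $[[w^\delta]]=0$ and $[[tw^\delta]]=\operatorname{cof}e(\chi^\delta\psi)$. Hence $T_1^\delta$ is admissible.

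*Step 1: the edge.* Since
$$w^\delta=\chi^\delta(\overline T-12tM_0)+12t\operatorname{cof}(\psi\odot\nabla\chi^\delta),$$
$w^\delta$ blows up to $w_{M(x_0)}$. The map $w\mapsto\mathcal L(w*\rho_\varepsilon)$ is continuous in $L^2_{\rm loc}$, so $T_1^\delta$ blows up to $B_{M(x_0)}$. By (2.1), for each $L_0\ge3$,
$$\frac1\delta\int_{\{d<L_0\delta\}\times I}\big[G_k(T_1^\delta)-g_k(\overline T)\big]\to\int_{\partial D}\beta_0.$$

Take a countable dense family of pairs $(\ell,W)$, and rotate each with the frame $(\nu,\nu^\perp,e_3)$. For each pair, the quotient in (3.2) defines an integrable function $\Delta$ on $\partial D$. By Proposition 3.1 and monotone convergence, there are finitely many pairs $(\ell_i,W_i)$ and disjoint closed arcs $\Gamma_i$ with
$$\sum_i\int_{\Gamma_i}\Delta_i\le\int_{\partial D}(\beta-\beta_0)+\varepsilon.$$
Let $L_0=2\max\ell_i$. On $\Gamma_i$ choose equally spaced points $x_0$, with step $\ell_i\delta(1+\sqrt\delta)$. At each of them add to $T_1^\delta$ the rotated and rescaled copy of $W_i$ based at $x_0+\delta^{3/2}\nu(x_0)$. Curvature produces deviations of order $\delta^2$ only, so these cells are disjoint and contained in $Q$. Call the resulting admissible field $T^\delta$.

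Each cell changes $\int G_k$ by $\delta^2\ell_i\Delta_i^\delta(x_0)$, where $\Delta_i^\delta\to\Delta_i$ in $L^1(\partial D)$. Averaging over the offsets of the equally spaced points, we find offsets for which
$$\int_{\{d<L_0\delta\}\times I}\big[G_k(T^\delta)-g_k(\overline T)\big]\le\delta\Big(\int_{\partial D}\beta+\varepsilon\Big)+o(\delta).$$
Since $G_{k'}\le G_k$, replacing $k$ by $k'$ on the left costs at most $CL_0\delta(k-k')$.

*Step 2: the interior.* All norms are now taken over $\{d>L_0\delta\}\times I$. Let $\mathsf s=\operatorname{div}P$, which is even in $t$ and satisfies $d^{3/8}\mathsf s\in L^2(Q)$. In this region,
$$T^\delta=T_*+(\overline T*\rho_{\varepsilon\delta}-\overline T)+R,\qquad T_*=\overline T+\delta(\hat{\mathsf s}+\sigma),\qquad\|d^{3/8}R\|=o(\delta).$$
Indeed, the terms containing $M_0\in H^2$ cancel up to $o(\delta)$ in $L^2$, and $\delta(\mathcal L\sigma-\sigma)=O(\delta^2)$. What remains, besides $R^\delta$, is $\delta$ times the quantities $\mathsf s*\rho_{\varepsilon\delta}-\mathsf s$ and $\delta\operatorname{div}(J\mathsf s*\rho_{\varepsilon\delta})$. These tend to zero in the weighted norm, by density of smooth functions.

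Since $d\geq\delta$, we have $\|R\|^2+\delta^2\|\mathsf s\|^2=O(\delta^{5/4})$. With $\mathsf w=1+|M|+|M|*\rho_{\varepsilon\delta}$, (2.4) and (2.6) give
$$|\overline T|+|\overline T*\rho_{\varepsilon\delta}|\le C\mathsf w,\qquad\|d^{-3/8}\mathsf w\|\le C,\qquad\big\|d^{3/8}[[\,|\overline T*\rho_{\varepsilon\delta}-\overline T|\,]]\big\|\le C\varepsilon\delta.$$
By (2.1), $\int|G_{k'}(T^\delta)-G_{k'}(T_*)|\le C\varepsilon\delta+o(\delta)$.

On $\overline\omega$ we use
$$G_{k'}(T_*)\le j^*(T_*)+k'=g_{k'}(\overline T)+\delta\,tH\kappa\cdot(\hat{\mathsf s}+\sigma)+\delta^2j^*(\hat{\mathsf s}+\sigma).$$
The term $tH\kappa\cdot\hat{\mathsf s}$ integrates to zero by parity. Since $[[t\sigma]]=0$, the integral of $t\kappa\cdot\sigma$ over $\overline\omega$ is the opposite of its integral over $Q\setminus\overline\omega$. On the latter set $T_*=\delta(\hat q+\sigma)$, and we use (2.2). Summing gives (5.2).

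The same estimates give (5.1) in the interior. In the edge strip, (5.1) holds because $\int(1+|\overline T|^2+|T^\delta|^2)=O(\delta)$ there. ∎

## 6 Proof of the main results

*Proof of Theorem 2.6.* We have $|\gamma_k|\le C|q|\in L^1$ and $\beta\le\beta_0\le C(1+|M|^2)\in L^1(\partial D)$. So $\phi_1(k)$ is finite. Proposition 4.2 gives the lower bound in the expansion. Lemma 2.1, Lemma 5.1 and Proposition 5.2 with $k'=k$ give the upper bound.

To prove positivity, note that if $\bar j(z)<k$ and $q\ne0$, then $Z=Hz+\varepsilon\hat q$ is feasible for small $\varepsilon$. Hence $\gamma_k(z,q)+\gamma_k(-z,q)>0$. If $\phi_1(k)=0$, we thus have $\operatorname{div}N=0$ in $D$, and $M\nu=0$ on $\partial D$ by Proposition 3.1. Since $N$ is a scalar multiple of $M$, also $N\nu=0$. Testing with $\nabla\bar v$ gives
$$0=\int_DN\cdot\kappa=\int_D\big(\tfrac14-a(M)^2\big)\bar j(\kappa).$$
So $M=0$, which contradicts $\overline F\ne0$.

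For (ii), let $T^\delta$ be an optimal stress for $\omega^\delta$. Then
$$\mathcal C^\delta(\omega^\delta)+k|\omega^\delta|=\int_Qg_k(T^\delta)+k\,|\omega^\delta\setminus\{T^\delta\ne0\}|.$$
The last term must be $o(\delta)$, and Proposition 4.2 applies. ∎

*Proof of Corollary 2.7.* Put $\mathcal I=\phi(k)-k\tau=\int j^*(\overline T)$. The lower bound follows from $\mathcal I^\delta(\tau)\ge\phi^\delta(k)-k\tau$.

For the upper bound, take $T^\delta$ from Proposition 5.2. Adding material never increases the compliance, so Lemma 2.1 gives $\mathcal I^\delta(\tau)\le\sup_{k'\ge0}\Phi^\delta(k')$, where
$$\Phi^\delta(k')=\int_QG_{k'}(T^\delta)-k'\tau$$
is concave. Choose $\sigma$ as in Lemma 5.1 with $R=CL_0\sqrt k$, where $C$ is the constant in (5.2). Then $\mathcal A_{k'}(\sigma)\le\mathcal A_k(\sigma)-CL_0(k-k')$ for $k'\le k$. Hence, uniformly on $[0,k]$,
$$\Phi^\delta(k')\le\mathcal I+\delta\big(\phi_1(k)+C\varepsilon\big)+o(\delta).$$
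Since $G_0=j^*$, (5.1) gives $\Phi^\delta(0)\ge\mathcal I-O(\delta)$. Fix $s>0$. By concavity, the preceding upper bound extends to $[k,k+s]$ with an additional error $C's\delta$, where $C'$ is independent of $s$.

Finally, $\Phi^\delta(k+s)\to\int G_{k+s}(\overline T)-(k+s)\tau<\mathcal I$. Indeed, on the subset of $\overline\omega$ where $j^*(\overline T)<k+s$, which has positive measure, (2.2) gives $G_{k+s}(\overline T)<g_{k+s}(\overline T)$. For small $\delta$ we thus have $\Phi^\delta(k+s)<\Phi^\delta(0)$, so $\Phi^\delta$ decreases beyond $k+s$. Let $\delta$, then $s$, then $\varepsilon$ tend to zero to obtain the expansion.

It follows that $o(\delta)$-minimizers of the constrained problem are $o(\delta)$-minimizers of the penalized one. This proves the last assertion. ∎

## 7 An explicit example and some perspectives

Take $j(Z)=\frac12|Z|^2$. Then $j_0(Z)$ is half the sum of the two largest squared eigenvalues of $Z$ [10, Remark 2.7]. Let $D$ be the annulus $\{r_1<r<r_2\}$ and let $\bar v=-cr$, with $c>2\sqrt{2k}\,r_2$. We obtain
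$$\kappa=\frac cr\,e_\theta\otimes e_\theta,\qquad a=\frac{\sqrt{2k}\,r}c,\qquad M=\frac{1-8a^3}{12}\,\kappa,\qquad q=-\frac c{2r^2}\big(\tfrac14-a^2\big)e_r.$$
Define $\overline F$ by the Euler equation. It satisfies (H3) with smooth $p$ and $p_\partial$, and $\bar v$ is optimal. Since $M\nu=0$, there is no edge term.

By symmetry and convexity, the maximum defining $\gamma_k$ is attained at some $Z=t\kappa+\zeta\,\widehat{e_r}$. Its eigenvalues are $\pm\zeta$ and $tc/r$. Hence
$$\gamma_k=2|q|\sqrt{\min\{k,\ 2k-t^2c^2/r^2\}},\qquad\phi_1(k)=\pi(\pi+2)\,k\int_{r_1}^{r_2}\Big(\frac14-\frac{2kr^2}{c^2}\Big)dr.$$
The limit density in the core is
$$\partial_k\gamma_k=\frac{|q|}{\sqrt k}\times\begin{cases}1&\text{if }|t|<a/\sqrt2,\\[2pt] \sqrt2\,(1-t^2/a^2)^{-1/2}&\text{if }a/\sqrt2<|t|<a.\end{cases}$$
It is constant across the middle of the core, doubles at $|t|=a/\sqrt2$, and grows without bound towards the faces. Using $j$ in place of $j_0$ in the definition of $\gamma_k$ would give a strictly smaller coefficient. Thus $j_0$, which drops out of the limit in [10], reappears at order $\delta$.

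The edge term does occur. On the same annulus, $\bar v=c\cos2\theta$ with large $c$ gives a smooth $M$ with $M_{rr}=0$ and $M_{r\theta}\not\equiv0$. The corresponding load satisfies (H3), and $\int_{\partial D}\beta>0$ by Proposition 3.1.

Several questions remain. We have no closed formula for $\beta$. Formula (2.7) determines the density of the core, but not its microscopic geometry. When stretching and bending are combined, the limit energy need not have a Lipschitz gradient, and our proofs of Lemmas 2.4 and 4.1 do not apply.
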